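# THE BILEVEL BUNDLE METHOD WITHOUT A BOUNDED SOLUTION SET: OPTIMALITY OF ACCUMULATION POINTS AND SHARP CONDITIONS ON THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's bundle method minimizes a convex function $f_1$ on $\mathbb R^n$ over the minimizers of a convex function $f_2$. It makes one descent step for $\sigma_kf_1+f_2$ per weight $\sigma_k$, where the weights decrease to zero and their partial sums $\tau_k$ diverge. Its convergence theorem requires $f_1$ to be bounded below and the solution set to be nonempty and bounded. Keeping the original conditions on the parameters, we prove an alternative for arbitrary finite convex functions: either the norms of the iterates tend to infinity, or the iterates are bounded and their distance to the solution set tends to zero. In particular, every accumulation point is a solution.

We then determine which weights make the iterates asymptotically optimal, whether or not they are bounded. For this we assume that the problem is feasible, that its dual value is finite, and that the safeguard tolerance of the method is $O(\tau_k^{-1/2})$. The values $f_1(x^k)$ converge to the optimal value on all such problems without duality gap if and only if $\tau_k=O(k\sigma_k)$. Their upper limit is at most the optimal value on all such problems, with or without a gap, if and only if $\sigma_j/\sigma_k\to1$ whenever $\tau_j/\tau_k\to1$. The counterexamples are in $\mathbb R^3$. Both conditions hold for $\sigma_k=\sigma_0(k+1)^{-\alpha}$ with $0<\alpha<1$, and both fail for $\alpha=1$.

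**Key words.** bilevel optimization, nonsmooth convex optimization, bundle methods, penalty methods, recession cone, duality gap

**AMS subject classifications.** 90C25, 90C30, 65K05

## 1. Introduction

Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex, not necessarily differentiable. This paper is concerned with the problem

$$\text{minimize } f_1(x)\quad\text{subject to } x\in S_2=\arg\min f_2. \tag{1.1}$$

Its solution set is denoted by $S_1$ and its optimal value by $p^*=\inf_{S_2}f_1$. A feasible convex program with constraints $g_i(x)\le0$ takes this form with $f_2=\sum_i\max\{0,g_i\}$, whether or not a constraint qualification holds.

The bundle method of Solodov [12] works with the functions

$$F_\sigma=\sigma f_1+f_2,\qquad\sigma>0, \tag{1.2}$$

and may change the weight $\sigma$ after each descent step. The weights satisfy

$$0<\sigma_{k+1}\le\sigma_k,\qquad\sigma_k\to0,\qquad\tau_k:=\sigma_0+\dots+\sigma_k\to\infty. \tag{1.3}$$

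The main result of [12] (Theorem 3.3, complemented by Theorem 3.4) states that $\operatorname{dist}(x^k,S_1)\to0$, so that all accumulation points solve (1.1). It assumes that $f_1$ is bounded below on $\mathbb R^n$ and that $S_1$ is nonempty and bounded. These assumptions exclude nonconstant linear objectives, problems with a ray of solutions, and problems whose optimal value is not attained.

Our first result, Theorem 3.5, needs none of these assumptions. For any finite convex $f_1,f_2$, and with the parameters chosen as in [12], either $\|x^k\|\to\infty$, or $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S_1)\to0$. The second case occurs whenever $S_1$ is nonempty and bounded, so the theorem contains that of [12]. The point of the proof is that the iterates cannot make arbitrarily long excursions and keep returning.

When $\|x^k\|\to\infty$, one still wants the iterates to be asymptotically feasible and optimal. It turns out that (1.3) is not enough for this, and we find exactly what has to be added. Suppose that $S_2\ne\emptyset$ and that the dual value

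$$q^*=\sup_{\sigma>0}\ \inf_{x\in\mathbb R^n}\Big\{f_1(x)+\frac{f_2(x)-\min f_2}{\sigma}\Big\}\le p^*$$

is finite, as it is when $f_1$ is bounded below. Suppose also that the safeguard tolerance $\beta_k$ of the method is $O(\tau_k^{-1/2})$. Then $f_2(x^k)\to\min f_2$, and the behavior of $f_1(x^k)$ is decided by the two conditions

$$\sup_k\frac{\tau_k}{(k+1)\sigma_k}<\infty, \tag{1.4}$$

$$\frac{\sigma_j}{\sigma_k}\to1\quad\text{whenever}\quad j\le k,\quad j\to\infty,\quad\frac{\tau_j}{\tau_k}\to1. \tag{1.5}$$

By Theorems 3.7 and 4.1, the following statements hold.

- Condition (1.4) is necessary and sufficient for $f_1(x^k)\to p^*$ on all such problems with $q^*=p^*$.
- Condition (1.5) is necessary and sufficient for $\limsup_kf_1(x^k)\le p^*$ on all such problems.

The second conclusion is one-sided for a reason: even an exact minimizer of $F_\sigma$ has $f_1\le q^*$, which is below $p^*$ when there is a gap.

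Condition (1.5) implies (1.4). Both hold for $\sigma_k=\sigma_0(k+1)^{-\alpha}$ with $0<\alpha<1$. The staircase $\sigma_k=2^{-i}$ for $4^i\le k+1<4^{i+1}$ satisfies only (1.4). The choice $\sigma_k=\sigma_0/(k+1)$, used in the experiments of [12], satisfies neither. Conditions of this form are familiar from Tauberian theory [6]; in particular, (1.5) is Schmidt's slow oscillation of $\log\sigma_k$ as a function of $\tau_k$.

Let us place these results in the literature. Condition (1.3) is the slow control of Cabot [4], who studied an implicit proximal method. An explicit method for smooth data is given in [13], and related inexact proximal and $\varepsilon$-subgradient schemes are in [5, 7]. The closest recent work is that of Latafat, Themelis, Villa, and Patrinos [8] on proximal gradient methods. It retains a lower bound on the upper level function and, like [4, 12, 13], a nonempty bounded solution set. The result on accumulation points for the Newton-type method of [2] assumes that the generated sequence is bounded.

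Unbounded solution sets are allowed under the summability condition of Attouch and Czarnecki [1]; see [10, 3]. That condition yields convergence of the whole sequence to a point, which we do not claim. On the other hand, those results need a solution to exist, and they tie the weights to the growth of $f_2$ near $S_2$. Without such a condition, the upper level estimates of [9] and [3, section 4] concern best or averaged iterates and use coercivity. One-sided optimality is also the criterion in the complexity analysis of [14], for a different method run to a prescribed accuracy. We are not aware of an earlier theorem under (1.3) that makes no assumption on the finite convex data, or of earlier necessary and sufficient conditions on the weights for optimality of the last iterate in value when the solution set is unbounded.

We use the Euclidean norm and write $s_+=\max\{s,0\}$. The projection onto a closed convex set $Z$ is $P_Z$. The inclusion $g\in\partial_\varepsilon f(x)$ means that $f(z)\ge f(x)+\langle g,z-x\rangle-\varepsilon$ for all $z$. We abbreviate $F_{\sigma_k}$ to $F_k$.

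## 2. The algorithm

We recall the method of [12]. The index $\ell$ counts oracle calls, and $k$ counts updates of the weight. The bundle is a finite collection of pairs $(l_1,l_2)$, where $l_p$ is an affine minorant of $f_p$. The model $\Psi_\ell\le F_k$ is the maximum of the functions $\sigma_kl_1+l_2$.

**ALGORITHM 2.1.**

*Step 0.* Choose $m\in(0,1)$, $x^0\in\mathbb R^n$, and $\sigma_0,\beta_0>0$. Start the bundle with linearizations of $f_1,f_2$ at $x^0$. Set $k=0$ and $\ell=1$.

*Step 1.* Choose $\mu_\ell>0$, and let $y^\ell$ minimize $\Psi_\ell(y)+\frac{\mu_\ell}2\|y-x^k\|^2$. Put

$$\hat g^\ell=\mu_\ell(x^k-y^\ell),\qquad\hat\varepsilon_\ell=F_k(x^k)-\Psi_\ell(y^\ell)-\frac{\|\hat g^\ell\|^2}{\mu_\ell},\qquad\hat\delta_\ell=\hat\varepsilon_\ell+\frac{\|\hat g^\ell\|^2}{2\mu_\ell}.$$

*Step 2.* If $F_k(y^\ell)\le F_k(x^k)-m\hat\delta_\ell$, set $x^{k+1}=y^\ell$ and call $k$ *serious*. Otherwise, if the safeguard test $\max\{\hat\varepsilon_\ell,\|\hat g^\ell\|\}\le\beta_k\sigma_k$ holds, set $x^{k+1}=x^k$ and call $k$ *idle*. In these two cases choose $0<\sigma_{k+1}\le\sigma_k$ and $0<\beta_{k+1}\le\beta_k$, and increase $k$ by one. If both tests fail, the step is a *null step*.

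*Step 3.* Update the bundle as in [12]: add the linearizations at $y^\ell$, and add the aggregate pair if elements are deleted. Increase $\ell$ by one and go to Step 1.

In [12] the parameters must decrease strictly at idle indices. Allowing equality enlarges the family of runs and lets us prescribe $\{\sigma_k\}$ in advance. For strictly decreasing $\{\sigma_k\}$ and $\{\beta_k\}$ the two versions coincide.

We call a run *admissible* if it meets the conditions on the parameters in [12, Theorem 3.3]: (1.3) holds, $\beta_k\to0$, $0<\hat\mu\le\mu_\ell\le\bar\mu$ for all $\ell$, and $\mu_{\ell+1}\ge\mu_\ell$ on consecutive null steps. All runs below are admissible.

We use two facts from [12, Lemma 2.1 and Proposition 3.1], which require only convexity of the data. First, $\hat\varepsilon_\ell\ge0$ and $\hat g^\ell\in\partial_{\hat\varepsilon_\ell}F_k(x^k)$. Second, each index $k$ is completed after finitely many null steps, so $\{x^k\}$ is an infinite sequence.

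Let $g^k,\varepsilon_k,t_k$ be the values of $\hat g^\ell,\hat\varepsilon_\ell,1/\mu_\ell$ at the iteration that completes $k$. Thus $t_k\in[t_-,t_+]:=[1/\bar\mu,1/\hat\mu]$. Put $\delta_k=\varepsilon_k+t_k\|g^k\|^2/2$ if $k$ is serious and $\delta_k=0$ if $k$ is idle. For every $k$ we then have

$$g^k\in\partial_{\varepsilon_k}F_k(x^k),\qquad F_k(x^{k+1})\le F_k(x^k)-m\delta_k,\qquad\|x^{k+1}-x^k\|^2\le2t_+\delta_k. \tag{2.1}$$

Define

$$\gamma_k(z)=\frac{F_k(x^k)-F_k(z)}{\sigma_k},$$

and let

$$K=\{d\mid f_p(x+sd)\le f_p(x)\text{ for all }x\in\mathbb R^n,\ s\ge0,\ p=1,2\}$$

be the closed convex cone of common recession directions.

**LEMMA 2.1.**

(i) *If $k$ is serious, then for every $z$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2t_k\sigma_k\gamma_k(z)+2t_+\delta_k. \tag{2.2}$$

(ii) *If $k$ is idle, then for every $z$,*

$$\gamma_k(z)\le\beta_k(1+\|x^k-z\|). \tag{2.3}$$

(iii) *For each $d\in K$, the sequence $\langle x^k,d\rangle$ is nondecreasing.*

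(iv) *If $\|z^i\|\to\infty$, $z^i/\|z^i\|\to d$, and $\limsup_if_p(z^i)/\|z^i\|\le0$ for $p=1,2$, then $d\in K$.*

*Proof.* The inclusion in (2.1) says that

$$\sigma_k\gamma_k(z)\le\langle g^k,x^k-z\rangle+\varepsilon_k.$$

Together with the safeguard test, this gives (ii). At a serious index $x^{k+1}=x^k-t_kg^k$, and expanding the square gives (i). Taking $z=x^k+sd$ with $d\in K$, we get $s\langle g^k,d\rangle\le\varepsilon_k$ for all $s\ge0$. Hence $\langle g^k,d\rangle\le0$, which proves (iii). For the standard fact (iv), put $\theta_i=s/\|z^i\|$ and pass to the limit in

$$f_p((1-\theta_i)x+\theta_iz^i)\le(1-\theta_i)f_p(x)+\theta_if_p(z^i).\qquad∎$$

We often take $z=P_Z(x^k)$ in (2.2) and (2.3). The norms can then be replaced by the distances to $Z$.

## 3. Convergence analysis

We begin with three lemmas. They adapt arguments of [12, section 3] (see also [4]) so that no global assumption on the data is involved. The first replaces the lower bound on $f_1$ by a lower bound on $f_1+\lambda f_2$ along the run.

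**LEMMA 3.1.** *Let $\lambda\ge0$ and $a\in\mathbb R$ satisfy $f_1(x^k)+\lambda f_2(x^k)\ge a$ for all $k$. For all $k$ with $\lambda\sigma_k<1$, the numbers*

$$V_k=\frac{F_k(x^k)-\sigma_ka}{1-\lambda\sigma_k}$$

*satisfy $f_2(x^k)\le V_k$ and $V_{k+1}\le V_k-m\delta_k$.*

*Proof.* We have the identity

$$\frac{F_\sigma-\sigma a}{1-\lambda\sigma}=f_2+\frac{\sigma}{1-\lambda\sigma}\,(f_1+\lambda f_2-a).$$

At each iterate, this expression is at least $f_2$ and is nondecreasing in $\sigma$. Therefore, by (2.1),

$$V_{k+1}\le\frac{F_k(x^{k+1})-\sigma_ka}{1-\lambda\sigma_k}\le V_k-m\delta_k.\qquad∎$$

**LEMMA 3.2.** *If $\sum_k\delta_k<\infty$, then all accumulation points of $\{x^k\}$ belong to $S_2$, and $\liminf_kf_1(x^k)\le p^*$.*

*Proof.* By the definition of $\delta_k$ and the safeguard test, $g^k\to0$ and $\varepsilon_k\to0$. Pass to the limit along a convergent subsequence in

$$F_k(z)\ge F_k(x^k)+\langle g^k,z-x^k\rangle-\varepsilon_k.$$

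Since $z$ is arbitrary, the limit of the subsequence minimizes $f_2$.

Now let $z\in S_2$, and suppose that $f_1(x^k)\ge f_1(z)+c$ for some $c>0$ and all large $k$. Then $\gamma_k(z)\ge c$, and (2.2) shows that $\|x^k-z\|$ is bounded. By (2.3), all large $k$ are serious. Summing (2.2) now gives $\sum_k\sigma_k<\infty$, contrary to (1.3). ∎

**LEMMA 3.3.** *Suppose that $\sum_k\delta_k<\infty$, and put $e_j=(2t_+\sum_{k\ge j}\delta_k)^{1/2}$. Let $Z$ be a nonempty closed convex set, $d_k=\operatorname{dist}(x^k,Z)$, $\rho>0$, and $j\le l$. If $\gamma_k(P_Z(x^k))\ge0$ whenever $j\le k<l$ and $d_k\ge\rho$, then*

$$d_l\le\max\{d_j,\rho\}+2e_j.$$

*Proof.* If $j\le k<l$ and $d_k\ge\rho$, then $d_{k+1}^2\le d_k^2+2t_+\delta_k$. Thus $d_l^2\le d_j^2+e_j^2$ if $d_k\ge\rho$ throughout $[j,l]$. Otherwise, let $i$ be the last index in $[j,l]$ with $d_i<\rho$. If $i=l$, we are done. If $i<l$, then $d_{i+1}\le\rho+e_j$ by (2.1), and $d_l^2\le d_{i+1}^2+e_j^2$. ∎

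The next proposition shows that a single accumulation point can take the place of both assumptions in [12].

**PROPOSITION 3.4.** *Suppose that* (a) *$\{x^k\}$ has an accumulation point, or* (b) *$S_1$ is nonempty and bounded. Then $\sum_k\delta_k<\infty$ and $\{x^k\}$ is bounded.*

*Proof.* Let $\bar x$ be an accumulation point in case (a), and a point of $S_1$ in case (b). Consider the closed convex set

$$X=\{x\mid\langle x-\bar x,d\rangle\le0\text{ for all }d\in K\}.$$

It contains all the iterates. In case (a), this is because $\langle x^k,d\rangle$ increases to $\langle\bar x,d\rangle$, by Lemma 2.1(iii). In case (b), the inclusion $S_1+K\subset S_1$ gives $K=\{0\}$ and $X=\mathbb R^n$.

There are $c>0$ and $R\ge1$ such that

$$\max\{f_1(x),f_2(x)\}\ge c\|x\|\qquad\text{for all }x\in X\text{ with }\|x\|\ge R. \tag{3.1}$$

Otherwise, there would be $z^i\in X$ with $\|z^i\|\ge i$ and $\max_pf_p(z^i)<\|z^i\|/i$. By Lemma 2.1(iv), a subsequence of $z^i/\|z^i\|$ would converge to a unit vector $d\in K$. Dividing $\langle z^i-\bar x,d\rangle\le0$ by $\|z^i\|$ would then give $\|d\|^2\le0$.

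We claim that $f_1+\lambda f_2$ is bounded below on $X$ for some $\lambda\ge0$. By (3.1), there is $a_0$ such that no point of $X$ satisfies both $f_1<a_0$ and $f_2<a_0$. The convex theorem of the alternative [11, Theorem 21.1] yields $\theta_1,\theta_2\ge0$, not both zero, with

$$\theta_1(f_1-a_0)+\theta_2(f_2-a_0)\ge0\quad\text{on }X.$$

If $\theta_1>0$, the claim follows. If $\theta_1=0$, then $f_2\ge a_0$ on $X$. Since $f_1$ has an affine minorant, there is $L>0$ with $f_1(x)\ge-L\|x\|$ for $\|x\|\ge1$. Take $\lambda=L/c$. For $x\in X$ with $\|x\|\ge R$, the two possibilities in (3.1) give $f_1(x)+\lambda f_2(x)\ge\min\{\lambda a_0,0\}$. The rest of $X$ is bounded, so the claim holds again.

Lemma 3.1 therefore applies. The sequence $V_k$ is eventually nonincreasing and $V_k\ge f_2(x^k)$. It is bounded below, by the existence of a convergent subsequence of $\{x^k\}$ in case (a), and by the existence of a minimizer of $f_2$ in case (b). Consequently $\sum_k\delta_k<\infty$ and $\sup_kf_2(x^k)<\infty$. Moreover $\bar x\in S_2$, where in case (a) we use Lemma 3.2.

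Since $f_2(x^k)$ is bounded above, (3.1) provides $\rho>0$ such that $\|x^k-\bar x\|\ge\rho$ implies $f_1(x^k)\ge f_1(\bar x)$, and hence $\gamma_k(\bar x)\ge0$. Lemma 3.3 with $Z=\{\bar x\}$ shows that $\{x^k\}$ is bounded. ∎

**THEOREM 3.5.** *Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be arbitrary convex functions. For every admissible run of Algorithm 2.1, exactly one of the following holds:*

(i) *$\{x^k\}$ is bounded, $S_1\ne\emptyset$, and $\operatorname{dist}(x^k,S_1)\to0$;*

(ii) *$\|x^k\|\to\infty$.*

*In particular, every accumulation point of $\{x^k\}$ solves* (1.1). *If $S_1$ is nonempty and bounded, then* (i) *holds.*

*Proof.* Suppose that (ii) fails, or that $S_1$ is nonempty and bounded. By Proposition 3.4, $\{x^k\}$ is bounded and $\sum_k\delta_k<\infty$. By Lemma 3.2, some accumulation point lies in $S_2$ and has $f_1\le p^*$. Thus $S_1\ne\emptyset$, and $d_k=\operatorname{dist}(x^k,S_1)$ has lower limit zero.

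Fix $\rho>0$. For all large $k$, the inequality $d_k\ge\rho$ implies $f_1(x^k)\ge p^*$. If it did not, some accumulation point would lie in $S_2$, have $f_1\le p^*$, and be at distance at least $\rho$ from $S_1$, which is impossible. Hence $\gamma_k(P_{S_1}(x^k))\ge0$ for these indices. Apply Lemma 3.3 with $Z=S_1$, and let $j\to\infty$ along a subsequence on which $d_j\to0$. This gives $\limsup_kd_k\le\rho$. Since $\rho$ is arbitrary, (i) follows. ∎

We turn to the function values, covering both cases of Theorem 3.5. For the rest of this section we assume that

$$S_2\ne\emptyset,\qquad q^*>-\infty, \tag{3.2}$$

and that the tolerances satisfy

$$\bar\beta:=\sup_k\beta_k\sqrt{\tau_k}<\infty. \tag{3.3}$$

For instance, $\beta_k=\beta_0/\sqrt{k+1}$ satisfies (3.3) for all weights (1.3). Adding a constant to $f_2$ does not change the iterates, so in the proofs we take $\min f_2=0$. We write

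$$\varphi_k=\frac{F_k(x^k)}{\sigma_k}=f_1(x^k)+\frac{f_2(x^k)}{\sigma_k}.$$

**PROPOSITION 3.6.** *Assume* (3.2), (3.3), *and $\min f_2=0$. Let $a<q^*$, $z\in S_2$, and $b=f_1(z)$. Choose $\lambda>0$ with $f_1+\lambda f_2\ge a$ on $\mathbb R^n$, and define $V_k$ as in Lemma 3.1. Then $\sum_k\delta_k<\infty$, and*

$$\limsup_k\frac{\|x^k\|^2}{\tau_k}\le2t_+(b-a),\qquad\limsup_k\frac{(k+1)V_k}{\tau_k}\le\Gamma(b-a), \tag{3.4}$$

*where $\Gamma(s)=(1+t_+/t_-)s+\bar\beta\sqrt{2t_+s}$.*

*Proof.* The number $\lambda$ exists by the definition of $q^*$. Take $k_0$ with $\lambda\sigma_{k_0}<1$. For $k\ge k_0$, Lemma 3.1 gives $V_k\ge0$, and so $\varphi_k\ge a$. It also gives $\sum_k\delta_k<\infty$.

We have $\gamma_j(z)=(\varphi_j-a)-(b-a)$. Summing (2.2), we obtain

$$\|x^{k+1}-z\|^2+2t_-\sum_{\substack{k_0\le j\le k\\ j\text{ serious}}}\sigma_j(\varphi_j-a)\le2t_+(b-a)\tau_k+O(1).$$

This proves the first estimate in (3.4). For idle $j$, that estimate and (2.3) give

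$$\varphi_j-a\le b-a+\bar\beta\sqrt{2t_+(b-a)}+o(1).$$

Adding the contributions of the two kinds of indices, we find that

$$\sum_{j=k_0}^k\sigma_j(\varphi_j-a)\le\big(\Gamma(b-a)+o(1)\big)\tau_k.$$

The $j$th term equals $(1-\lambda\sigma_j)V_j$, which is at least $(1-\lambda\sigma_j)V_k$. Since $\sum_{j=k_0}^k(1-\lambda\sigma_j)=(1+o(1))(k+1)$, the second estimate follows. ∎

For $\theta\in(0,1)$, let

$$J_k(\theta)=\{j\le k\mid\tau_j\ge(1-\theta)\tau_k\}.$$

This is an interval of integers ending at $k$. By its definition and the monotonicity of the weights,

$$\theta\tau_k\le\sum_{j\in J_k(\theta)}\sigma_j\le(k+1)\,\sigma_{\min J_k(\theta)}. \tag{3.5}$$

Condition (1.5) means that for each $\eta>0$ there is $\theta\in(0,1)$ such that

$$\sigma_j\le(1+\eta)\sigma_k\qquad\text{for all large }k\text{ and all }j\in J_k(\theta). \tag{3.6}$$

In view of (3.5), it implies (1.4).

**THEOREM 3.7.** *Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex functions satisfying* (3.2). *Every admissible run satisfying* (3.3) *has the following properties.*

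(i) *$f_2(x^k)-\min f_2=O(\tau_k/k)$, which tends to zero, and $q^*\le\liminf_kf_1(x^k)\le p^*$.*

(ii) *If* (1.4) *holds and $q^*=p^*$, then $f_1(x^k)\to p^*$ and $f_2(x^k)-\min f_2=o(\sigma_k)$.*

(iii) *If* (1.5) *holds, then $\limsup_kf_1(x^k)\le p^*$.*

*Proof.* Take $a,z,b,\lambda$ as in Proposition 3.6.

(i) The estimate for $f_2$ follows from $f_2(x^k)\le V_k$ and (3.4). Since $f_1(x^k)\ge a-\lambda f_2(x^k)$ and $a<q^*$ is arbitrary, $\liminf_kf_1(x^k)\ge q^*$. The remaining inequality is in Lemma 3.2.

(ii) Let $\Lambda$ be the supremum in (1.4). For large $k$,

$$\varphi_k-a\le\frac{V_k}{\sigma_k}\le\Lambda\,\frac{(k+1)V_k}{\tau_k}.$$

Hence, with or without a duality gap,

$$\limsup_k\varphi_k\le a+\Lambda\,\Gamma(b-a). \tag{3.7}$$

If $q^*=p^*$, we can let both $a$ and $b$ tend to $p^*$, and we obtain $\limsup_k\varphi_k\le p^*$. By (i), $\liminf_kf_1(x^k)\ge p^*$. Both assertions now follow from the definition of $\varphi_k$.

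(iii) Since (1.5) implies (1.4), inequality (3.7) shows that $f_1(x^k)$ is bounded above. So is $f_2(x^k)$. Put $Z=z+K$ and $d_k=\operatorname{dist}(x^k,Z)$. We claim that

$$d_k=o(\sqrt{\tau_k}). \tag{3.8}$$

Suppose that $d_k/\sqrt{\tau_k}$ stays away from zero along a subsequence. Then $\|x^k\|\to\infty$ along it, and we may assume that $x^k/\|x^k\|\to d$. By Lemma 2.1(iv), $d\in K$. Using (3.4), we get

$$d_k\le\big\|x^k-z-\|x^k\|d\big\|=o(\|x^k\|)=o(\sqrt{\tau_k}),$$

a contradiction. This proves (3.8).

Suppose next that $\varphi_k\ge b+2c$ for some $c>0$ and infinitely many $k$. Choose $\eta>0$ such that

$$\frac{b-a+2c}{(1+\eta)^2}\ge b-a+c,$$

and take $\theta$ as in (3.6). Note that $\min J_k(\theta)\to\infty$. For all large $k$ under consideration and all $j\in J_k(\theta)$, the inequalities $V_j\ge V_k\ge\sigma_k(\varphi_k-a)$ give

$$\varphi_j-a=\frac{(1-\lambda\sigma_j)V_j}{\sigma_j}\ge(1-\lambda\sigma_j)\frac{\sigma_k}{\sigma_j}(\varphi_k-a)\ge b-a+c.$$

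On $Z$ we have $F_j\le F_j(z)=\sigma_jb$. Therefore $\gamma_j(P_Z(x^j))\ge c$ for all $j\in J_k(\theta)$.

By (3.3) and (3.8), $\beta_j(1+d_j)\to0$. Thus (2.3) shows that all $j\in J_k(\theta)$ are serious when $k$ is large. Summing (2.2) over $J_k(\theta)$ and using (3.5) and (3.8), we arrive at

$$2t_-c\,\theta\,\tau_k\le d_{\min J_k(\theta)}^2+O(1)=o(\tau_k),$$

which is impossible. Hence $\limsup_k\varphi_k\le f_1(z)$ for every $z\in S_2$. Since $f_1(x^k)\le\varphi_k$, the proof is complete. ∎

A nonempty bounded solution set implies $q^*=p^*$ [11, Theorem 30.4]. Under (1.4) and (3.3), part (ii) therefore adds a rate for the last iterate to the setting of [12]. It also covers problems with no solution, such as $f_1(u,v)=|v|$, $f_2(u,v)=(e^{-u}-v)_+$.

## 4. Necessity of the conditions on the weights

We now show that neither (1.4) nor (1.5) can be weakened. The problem that we construct depends only on the weights. It defeats every starting point and every admissible choice of the other parameters that satisfies (3.3).

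**THEOREM 4.1.** *Let $\{\sigma_k\}$ satisfy* (1.3) *but not* (1.5). *There are Lipschitz continuous convex functions $f_1,f_2$ on $\mathbb R^3$, both bounded below, with $0\in S_1$ and $p^*=0$, such that every admissible run with these weights that satisfies* (3.3) *has*

$$\limsup_kf_1(x^k)\ge\tfrac12.$$

*If $\{\sigma_k\}$ does not satisfy* (1.4), *the functions can be chosen so that, in addition, $q^*=p^*$.*

*Proof.* Write $x=(u,v,w)$. The construction proceeds in stages. At each stage, one term of $f_2$ draws the iterates to a distant region where $w<0$. A second term is too weak to interfere until the weight drops, and it then forces $w$ upward. The variable $u$ allows later stages to avoid both terms.

*Step 1: drops of the weight.* We call the two assertions Case I and Case II. In both cases there are $\vartheta\in(0,1)$ and a sequence of pairs $j<k$, called drops, along which

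$$j\to\infty,\qquad\tau_k-\tau_j=o(\tau_j),\qquad\sigma_k/\sigma_j\le\vartheta^2.$$

In Case I, this is the negation of (1.5). In Case II, we can also arrange that $\sigma_k/\sigma_j\to0$. Indeed, take indices $k$ along which $\theta_k:=((k+1)\sigma_k/\tau_k)^{1/2}\to0$, and let $j=\min J_k(\theta_k)$. Then $\tau_j/\tau_k\to1$, and (3.5) gives $\sigma_k/\sigma_j\le\theta_k$.

Put $H=2/(1-\vartheta)$. For $i\ge1$, let $h_i=H$ in Case I and $h_i=H/i$ in Case II.

*Step 2: the problem.* With parameters specified below, define

$$T_i=\frac v{R_i}-\alpha_iu,\qquad D_i=h_i\max\Big\{-1,\,-\frac u{U_i},\,-\frac v{R_i},\,T_i-2\Big\},$$

$$\psi_i=A_i(D_i-w)_++C_i(T_i-w)_+,$$

and set

$$f_1=\max\{w,-H\},\qquad f_2=\sum_{i\ge1}\psi_i.$$

Let $\psi_i^0$ be the function obtained from $\psi_i$ by replacing $\alpha_i$ with $0$.

Start with $R_0=H$, $\alpha_0=1$, and $A_1=1$. Suppose that $R_{i-1},\alpha_{i-1},A_i$ are known. For a drop $(j_i,k_i)$, put

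$$\Delta_i=1+\tau_{k_i}-\tau_{j_i},\qquad R_i=iR_{i-1}\sqrt{\Delta_i},\qquad U_i=\frac{2R_i}{\alpha_{i-1}},$$

$$C_i=\sqrt{\sigma_{j_i}\sigma_{k_i}},\qquad\kappa_i=\frac{h_i}{3HU_i},\qquad s_i=\min J_{j_i}(1/2).$$

Choose the drop so late that

$$\sigma_{s_i}\le\frac{A_i}2,\qquad\frac{C_i}{\sigma_{j_i}}\le\frac{h_i}H,\qquad\kappa_i\sqrt{\tau_{j_i}}\ge i. \tag{4.1}$$

The second requirement is automatic in Case I, and holds for late drops in Case II. The third can be met because $\kappa_i$ is a fixed multiple of $\Delta_i^{-1/2}$, while $1+\tau_k-\tau_j=o(\tau_j)$ along the drops.

Let $N_i$ be the first index with $\tau_{N_i}\ge\tau_{k_i}+i\Delta_i$. Let $B_i$ be the closed ball of radius $\tau_{N_i}$ about the origin, and put $\eta_i=\kappa_i\sigma_{N_i}/4$. Choose $\alpha_i\in(0,\alpha_{i-1}]$ so small that $|\psi_i-\psi_i^0|\le\eta_i/2$ on $B_i$. Finally, with $L=2H+4$, put

$$A_{i+1}=\min\Big\{\frac{A_i}2,\ \frac{\eta_i}{4L\tau_{N_i}}\Big\}.$$

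The sequences $R_i$ and $U_i$ are nondecreasing and tend to infinity. Moreover,

$$h_i\le H\le R_i\le U_i\le\sqrt{\tau_{j_i}},\qquad\kappa_i\to0,\qquad s_i\to\infty.$$

Each $\psi_i$ is convex and nonnegative, vanishes at the origin, and is $LA_i$-Lipschitz, because $C_i\le A_i$. Thus $f_2$ is convex and Lipschitz, $\min f_2=f_2(0)=0$, and

$$\sum_{i'>i}\psi_{i'}\le\frac{\eta_i}2\quad\text{on }B_i.$$

At any point of $S_2$ we have $w\ge D_i\ge-h_iv/R_i$ for all $i$, and therefore $w\ge0$. Hence $p^*=0$ and $0\in S_1$. Also,

$$f_1+f_2/A_i\ge w+(-h_i-w)_+\ge-h_i,$$

so $q^*=0$ in Case II.

*Step 3: reduction to one stage.* Let

$$Y_i=\{x\mid u\ge U_i,\ v=R_i,\ w\ge-h_i\}.$$

On $Y_i$ we have $f_1=w$. For $i'<i$, we also have on this set

$$T_{i'}\le R_i-\alpha_{i-1}U_i=-R_i\le w,\qquad D_{i'}=-h_{i'}\le w,$$

so that $\psi_{i'}=0$. It follows that $f_2\ge\psi_i^0-\eta_i$ on $B_i$, and $f_2\le\psi_i^0+\eta_i$ on $B_i\cap Y_i$.

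Fix a run as in the statement. By Proposition 3.6, $\sum_l\delta_l<\infty$ and $\|x^l\|=O(\sqrt{\tau_l})$. From now on $i$ is large. Asymptotic notation refers to $i\to\infty$ and is uniform in the indicated range of $l$; the constants may depend on the run.

The iterates $x^l$ with $l\le N_i$, and all comparison points used below, have norm $O(\sqrt{\tau_{N_i}})$. They therefore belong to $B_i$. With $G_l(x)=w+\psi_i^0(x)/\sigma_l$, we obtain

$$\gamma_l(z)\ge G_l(x^l)-G_l(z)-\frac{\kappa_i}2\qquad\text{for }l\le N_i,\ z\in B_i\cap Y_i. \tag{4.2}$$

By (3.3) and (4.1),

$$\beta_l=O(\tau_{j_i}^{-1/2})=o(\kappa_i)\qquad\text{for }l\ge s_i. \tag{4.3}$$

In the last two steps we omit the subscript $i$.

*Step 4: before the drop.* Consider the ray

$$Z=\{x\mid u\ge U,\ v=R,\ w=-h\}\subset Y,$$

and let $d_l=\operatorname{dist}(x^l,Z)$. We show that $d_j\le2$.

Let $s\le l\le j$. By (4.1), $A/\sigma_l\ge2$, and $\omega:=C/\sigma_l$ satisfies $\omega\le h/H$. Also $1-\omega\ge1-\vartheta=2/H$. For any $x$, put

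$$\xi=\frac vR-1,\qquad M=\max\Big\{|\xi|,\,1-\frac uU\Big\},\qquad y=w-h(M-1).$$

When $\alpha$ is replaced with $0$, the functions $D$ and $T$ become $h(M-1)$ and $1+\xi$. Hence

$$G_l(x)\ge w+2(-y)_++\omega(1+\xi-w),$$

whereas $G_l=-h+\omega(1+h)$ on $Z$. Since $w+h=hM+y$, subtraction gives

$$\begin{aligned}G_l(x)-G_l(P_Z(x))&\ge(1-\omega)(hM+y)+\omega\xi+2(-y)_+\\&\ge\big((1-\omega)h-\omega\big)M+(1-\omega)|y|\\&\ge\frac{hM+2|y|}H\ \ge\ \kappa\operatorname{dist}(x,Z).\end{aligned}$$

The last inequality uses $\operatorname{dist}(x,Z)\le(U+R+h)M+|y|\le3UM+|y|$.

By (4.2), if $d_l\ge1$, then $\gamma_l(P_Z(x^l))\ge\kappa d_l/2$. Such an index is serious, by (2.3) and (4.3). Inequality (2.2) then gives $d_{l+1}^2\le d_l^2-t_-\kappa\sigma_ld_l+2t_+\delta_l$, and so, by concavity of the square root,

$$d_{l+1}\le d_l-\tfrac12t_-\kappa\sigma_l+t_+\delta_l.$$

If $d_l\ge1$ for all $l\in[s,j]$, summation and (3.5) would give

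$$\tfrac14t_-\kappa\tau_j\le d_s+O(1)=O(\sqrt{\tau_j}).$$

This contradicts (4.1) for large $i$. Hence $d_l<1$ for some $l\in[s,j]$. Lemma 3.3, applied from that index with $\rho=1$, yields $d_j\le2$.

*Step 5: after the drop.* Let $z$ be the point $P_Z(x^j)$ with its last coordinate changed to $1$. Then $z\in Y$, and $G_l(z)=1$ for all $l$. Put $r_l=\|x^l-z\|$, so that $r_j\le H+3$.

For $l\le N$ we have $F_l(x^l)/\sigma_l\ge-H$ and $F_l(z)/\sigma_l\le2$. Thus $\gamma_l(z)\ge-H-2$, and (2.2) gives $r_l^2=O(1+\tau_l-\tau_j)$ for $j\le l\le N$. In particular,

$$r_k^2=O(\Delta),\qquad\max_{k\le l\le N}r_l^2=O(i\Delta)=o(R^2). \tag{4.4}$$

Writing $x^l=(u^l,v^l,w^l)$, we conclude that $v^l/R=1+o(1)$ for $k\le l\le N$.

Suppose that $f_1(x^l)\le1/2$ for all $l\in[k,N]$. For these indices, $w^l\le1/2$ and $C/\sigma_l\ge1/\vartheta$. By (4.2),

$$\gamma_l(z)\ge w^l+\frac{1-w^l}{\vartheta}-1-o(1)\ge c:=\frac14\Big(\frac1\vartheta-1\Big)>0.$$

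By (4.3), (4.4), and $R\le\sqrt{\tau_j}$, we have $\beta_l(1+r_l)=o(1)$. All $l\in[k,N]$ are therefore serious. Summing (2.2), we obtain

$$2t_-c\,i\Delta\le r_k^2+O(1)=O(\Delta),$$

which is impossible for large $i$. Thus for every large $i$ there is $l\in[k_i,N_i]$ with $f_1(x^l)>1/2$. ∎

Combining Theorems 3.7 and 4.1 gives the characterization announced in the introduction.

**COROLLARY 4.2.** *Fix weights satisfying* (1.3). *Consider all problems* (1.1) *satisfying* (3.2), *in all dimensions, and all admissible runs with these weights that satisfy* (3.3).

(i) *The relation $f_1(x^k)\to p^*$ holds for every such run on every such problem with $q^*=p^*$ if and only if* (1.4) *holds.*

(ii) *The relation $\limsup_kf_1(x^k)\le p^*$ holds for every such run on every such problem if and only if* (1.5) *holds.*

*Both equivalences remain true if the problems are restricted to solvable ones in $\mathbb R^3$ whose data are Lipschitz continuous and bounded below.*

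## 5. Concluding remarks

For the bilevel bundle method, optimality of accumulation points requires nothing of the data beyond convexity and finiteness. Boundedness of the solution set matters for the function values. With it, all weights (1.3) lead to the optimal value. Without it, and under (3.2) and (3.3), the exact requirement is (1.4) for convergence of the values in the absence of a duality gap, and (1.5) for one-sided optimality in general. When the solution set is not known to be bounded, this is a reason to prefer $\sigma_0(k+1)^{-\alpha}$ with $0<\alpha<1$ to $\sigma_0/(k+1)$. Our estimates count updates of the weight; we have not bounded the number of null steps between them.
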